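\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Common Trends Pay for Variable Selection:\\ The Sharp Screening Threshold in Structural Break Predictive Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How strong must a cointegrated predictor be before it can be selected from $p$ candidates? We answer this question, with the exact constant, for a balanced predictive regression with structural breaks whose predictors load generically on $r$ common trends. Suppose that $s$ active predictors carry $d$ cointegrating relations. In the Gaussian model, sure screening is possible if, and apart from the boundary only if, every nonempty set $J$ of active predictors satisfies
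\[
\rho(J)(r-s+d)\log L+\tfrac12\textstyle\sum_t\|\gamma_{t,J}\|^2>|J|\log p .
\]
Here $\gamma_t$ is the coefficient vector, $\rho(J)$ is the rank of rows $J$ of the cointegrating matrix, and $L$ measures the strength of the trends. The first term does not involve the response, so with enough trends no minimum signal is needed. We prove this last conclusion also for non-Gaussian, serially dependent and endogenous data with any number of breaks. We further obtain the sharp boundary for detecting predictability by one relation, and locate a computational transition at $r\asymp\log p$. Above it a pairwise screen succeeds. Below it, screening is as hard as the planted $s$-SUM problem.
\end{abstract}

\section{INTRODUCTION}

Many familiar predictors of returns are short stationary combinations of trending series. Examples are the dividend--price ratio, interest rate spreads and the consumption--wealth ratio of \citet{LL01}. Given a large panel of series in levels, one would like to find such combinations from the data, while allowing their predictive power to come and go \citep{TX23}.

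The LASSO does not estimate the coefficients of cointegrated predictors consistently \citep{MS24}, and two recent papers offer remedies. \citet{QZZZ26} screen by leave-one-out canonical correlations and then search for breaks. With $T$ observations, they need $p=o(T^{1/2})$ and a lower bound on the time-averaged signal. \citet{CLMS26} use folded concave penalties in a model without breaks. They allow $p>T$ and prove an oracle property under a minimum signal condition. Both methods select a predictor for what it adds to the fit. For independent standard normal predictors there is no other source of information, and a coefficient must then exceed $(2\log p/T)^{1/2}$ in noise units \citep[see][]{JJ12}. This is a severe requirement when signals are as weak as they are for returns.

We show that cointegrated predictors obey a different limit. The starting point is a pair of features in the model of \citet{QZZZ26}. The regression is balanced, so the coefficient vector cancels every common trend, and the number of trends may be large. The coefficient vector thus solves $r$ linear equations, while a typical set of $s\le r$ series admits no nonzero solution. The trends therefore carry evidence about the active set, whatever the size of the coefficients. We make three contributions.

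First, we determine how much this evidence is worth. Theorem \ref{t2} gives the necessary and sufficient condition in the abstract, for any pattern of relations among the active predictors and a diverging number of unknown breaks. Each trend is worth $2\log L$ units of $\sum_t\|\gamma_t\|^2$ per relation. On the wrong side of the threshold, every list of $p^{o(1)}$ predictors misses an active one with probability tending to one. Theorem \ref{t3} gives the corresponding boundary for detecting predictability.

Second, we give a screen that never looks at the response (Theorem \ref{t1}). It needs no condition on the size of the coefficients, the breaks or the regression errors. Within the range of dimensions in \citet{QZZZ26}, $2s$ trends suffice to find all relations of length at most $s$. With more trends, $\log p$ may be of order $(r/s)\log T$.

Third, we determine when the evidence can be used quickly (Theorem \ref{t4}). If $r/\log p\to\infty$, time quadratic in $p$ suffices. If $r/\log p\to0$, a fast screen would give a fast algorithm for planted $s$-SUM.

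These gains rest on the loadings being generic apart from the true relations, as they are in the simulations of \citet{QZZZ26}. Our assumptions and those of the earlier papers are therefore not nested.

Several ingredients have precedents. \citet{LL01} and \citet{FGT23} estimate cointegrating vectors from the predictors before forecasting. \citet{WC16} and \citet{GP25} estimate sparse cointegrating vectors by penalization. None of them gives a selection threshold. Our statistic is related to the low-frequency and fractional statistics of \citet{B97}, \citet{MW08} and \citet{N10}. Conditions indexed by subsets of the support arise for independent data in \citet{JKR11} and \citet{SC17}, and the cost of an unknown subspace resembles the dimension count of \citet{ZT02}. A hidden sparse linear dependence is a negative spike, whose computational difficulty is studied by \citet{KKMR24}.

Section 2 presents the model and the procedures, and Section 3 the theory. Section 4 works out examples and Section 5 concludes. The proofs are in the supplementary material.

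{\bf Notational Conventions.} We write $[s]=\{1,\dots,s\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projection onto a subspace $\B$ is $\Pi_\B$, and $\R^A$ is the space of vectors supported on $A$. The matrices $X,F,E$ have rows $x_t',F_t',e_t'$ for $t\le T$, and $y=(y_2,\dots,y_{T+1})'$. Subscripts on $X$ and $E$ select columns, and subscripts on $\Lambda$ select rows. Limits are taken as $T,p\to\infty$. The positive constants $c,C$ may change from line to line.

\section{MODEL AND ESTIMATION}

\subsection{Models}

We observe $x_t\in\R^p$ and $y_{t+1}$ for $t=1,\dots,T$, where
\begin{equation}\label{model}
y_{t+1}=\gamma_t'x_t+u_{t+1},\qquad x_t=\Lambda F_t+e_t,\qquad F_t=F_{t-1}+v_t\in\R^r .
\end{equation}
The path $\gamma_t$ is piecewise constant with $m_0$ breaks. The active set $G^0$ is the union of the supports of the $\gamma_t$. The regression is balanced, that is, $\Lambda'\gamma_t=0$.

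Let $\B\subset\R^p$ be an unknown subspace of structural relations. We take
\begin{equation}\label{load}
\Lambda=(I-\Pi_\B)(\Lambda_0+\sigma\Gamma),\qquad \gamma_t\in\B,\qquad L=\sigma T/\sqrt r ,
\end{equation}
where $\Lambda_0$ is any fixed $p\times r$ matrix and $\Gamma$ has independent $N(0,1)$ entries. An $I(0)$ predictor corresponds to a coordinate vector in $\B$. The number of relations within a set $A$ is $d(A)=\dim(\B\cap\R^A)$.

\begin{remark}
In the spirit of \citet{ST04}, \eqref{load} describes an arbitrary loading matrix after a random perturbation that preserves the true relations. The perturbation may be polynomially small, since what matters is that $L$ is large. If $r\ge s$, every $s$-sparse balanced vector lies in $\B$ almost surely. If $\Lambda_0=0$, the column space of $\Lambda$ is uniformly distributed in $\B^\perp$, as in Section 4.2 of \citet{QZZZ26}. Their normalization of the loadings corresponds to $\sigma=p^{-1/2}$.
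\end{remark}

\subsection{Balance Screening}

Let $\phi_i(t)=(2/T)^{1/2}\cos\{\pi i(t-1/2)/T\}$ and $H=\sum_{i=1}^{T-1}i^{-1}\phi_i\phi_i'$. For a threshold $\tau$, estimate $d(A)$ by
\[
\widehat d(A)=\text{the number of eigenvalues of }X_A'HX_A\text{ that are at most }\tau .
\]
Given a maximal length $s$, let $\widehat G_{\rm bal}$ be the union of the inclusion-minimal sets $A$ with $|A|\le s$ and $\widehat d(A)\ge1$.

\begin{remark}
The weights $1/i$ keep the statistic of order $\log T$ for a stationary combination. They also give weight at least $1/\ell$ to each of the first $\ell$ frequencies, for every $\ell$. This is why $r$ need not be known.
\end{remark}

\subsection{Combining Balance with the Response}

When trends are few, many false sets appear cointegrated, and we use the response to choose among them. The procedure has two integer tuning parameters, $n$ and $M$.
\begin{enumerate}
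\item Draw a set $\N$ of $n$ predictors at random to act as proxies for the trends. Let $\Pi_\N$ be the projection onto the columns of $X_\N$.
\item Cut $[T]$ into consecutive blocks $I_1,\dots,I_M$ whose lengths differ by at most one. Let $y^{(k)}$ equal $y$ on $I_k$ and zero elsewhere. Let $Y$ have columns $y^{(k)}/\|y^{(k)}\|$.
\item For $j\notin\N$, compute the score $R_j=\|Y'(I-\Pi_\N)X_j\|^2$.
\item Let $\widehat G(s,d)$ maximize $\sum_{j\in A}R_j$ over the sets $A\subset[p]\setminus\N$ with $|A|=s$ and $\widehat d(A)\ge d$. It is empty if there is no such set.
\end{enumerate}
No break is estimated. Because the block scores are squared, regimes of opposite sign do not cancel.

\subsection{A Pairwise Screen}

Let $\omega_i=2\sin\{\pi i/(2T)\}$ and $w_j=(\omega_i\phi_i'X_j)_{i\le r}$. Let $\widehat G_{\rm pair}$ consist of those $j$ for which some $k\ne j$ has
\[
|w_j'w_k|>(\log p/r)^{1/4}\,\|w_j\|\,\|w_k\| .
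\]
This takes $O(pTr+p^2r)$ operations.

\section{ASYMPTOTIC THEORY}

\subsection{On Screening without the Response}

{\noindent\bf Assumption 1.}
\begin{itemize}
\item[(1)] $\Gamma$ is independent of $(F,E)$, and $s\le r\le T/4$.
\item[(2)] $v_t=\Xi g_t$ with $\|\Xi^{-1}\|\le C$. The components of $g_t$ are independent linear processes with spectral densities at least $c$. Their innovations are i.i.d.\ with mean zero, variance one and density at most $C$.
\item[(3)] For $|A|\le s$, the nonzero eigenvalues of $(I-\Pi_\B)_{AA}$ are at least $c_\B>0$.
\item[(4)] With probability tending to one, $b'E'HEb\le\tau$ for all $s$-sparse unit vectors $b\in\B$.
\end{itemize}

\begin{remark}
Both $s$ and $c_\B$ may vary with $T$. Let $G_\B$ be the union of the supports of the $s$-sparse vectors in $\B$, and suppose that the errors of these series are stationary with uniformly bounded spectral densities. Then (4) holds with $\tau=\log^2T$ if $|G_\B|$ is bounded, and with $\tau=s\log^2(pT)$ if the errors are Gaussian. More persistent errors call for a larger $\tau$. The errors of all other series are unrestricted, as is the dependence among $v_t$, $e_t$ and $u_t$.
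\end{remark}

\begin{theorem}\label{t1}
Let Assumption 1 hold and put $L_*=L\{c_\B/(s^3\tau)\}^{1/2}$. Suppose that $L_*\to\infty$ and, for some $\varepsilon>0$,
\begin{equation}\label{free}
(r-s+1)\log L_*\ge(1+\varepsilon)\,s\log p .
\end{equation}
Then, with probability tending to one, $\widehat d(A)=d(A)$ for all $|A|\le s$, and $\widehat G_{\rm bal}=G_\B$. On this event $G^0\subset\widehat G_{\rm bal}$, simultaneously for all paths in which each $\gamma_t$ is a sum of $s$-sparse vectors of $\B$.
\end{theorem}

\begin{remark}\label{oracle}
The event in Theorem \ref{t1} does not involve $y$. Hence any test of predictability, test for breaks or estimator of break dates computed after the screen coincides, with probability tending to one, with its version based on the nonrandom set $G_\B$. This holds uniformly over coefficient paths, including those of order $T^{-1/2}$. If $|G_\B|$ is bounded, the search over $p$ series thus costs nothing asymptotically in size or power. The screen retains $I(0)$ predictors and inactive short relations, and only the response can remove them.
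\end{remark}

\subsection{On the Sharp Selection Threshold}

Fix $s$ and a $d$-dimensional subspace $\B_0\subset\R^s$ on which no coordinate vanishes identically. For $J\subset[s]$, let $\rho(J)$ be the dimension of the projection of $\B_0$ onto the coordinates in $J$.

\medskip
{\noindent\bf Assumption 2.}
\begin{itemize}
\item[(1)] $\Lambda_0=0$, $F_0=0$, and all entries of $\Gamma$, $v_t$, $e_t$ and $u_t$ are independent $N(0,1)$.
\item[(2)] The path $\gamma_t^0\in\B_0$ has $m_0$ breaks, $\max_t\|\gamma_t^0\|^2\le C\log p/T$, and $\sum_t(\gamma^0_{t,j})^2/(2\log p)\to\alpha_j\ge0$ for each $j$.
\item[(3)] $r\ge s$, $L\ge T^c$, and $(r-s+d)\log L/\log p\to\theta\in[0,\infty]$.
\item[(4)] $m_0+1=o(\log p)$, $\log p=o(T^{1/2})$, and $r(m_0+1)=o(\min\{T^{1/2},p\})$.
\end{itemize}

Write $\alpha(J)=\sum_{j\in J}\alpha_j$. For $0<\delta\le1/2$, the class $\mathcal P(\delta)$ consists of the following laws. Choose an $s\times s$ matrix $Z$ with $\|Z\|\le\delta$ and an injection $\iota:[s]\to[p]$. Let $\B$ and $\gamma_t$ be $(I+Z)\B_0$ and $(I+Z)\gamma_t^0$, placed on the coordinates $\iota(1),\dots,\iota(s)$. The matrix $Z$ expresses that the cointegrating weights are not known exactly. The target is $G^0=\iota([s])$. If each coordinate of $\gamma_t^0$ is nonzero at some date, this is the active set for almost every $Z$.

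We use $\tau=\log^2T$ and any $M,n$ with
\begin{equation}\label{tune}
m_0+1=o(M),\qquad M=o(\log p),\qquad rM=o(n),\qquad n=o(\min\{T^{1/2},p\}).
\end{equation}
Such sequences exist by Assumption 2(4).

\begin{theorem}\label{t2}
Under Assumption 2, let
\[
\Theta=\min_{\emptyset\ne J\subset[s]}\{\theta\rho(J)+\alpha(J)-|J|\}.
\]
\begin{enumerate}
\item[(1)] If $\Theta>0$, there is $\delta>0$ such that $\inf_{\mathcal P(\delta)}\PP\{\widehat G(s,d)=G^0\}\to1$.
\item[(2)] If $\Theta<0$, then $\inf_{\mathcal P(\delta)}\PP(G^0\subset\widetilde G)\to0$ for every $\delta$ and every rule $\widetilde G$ that returns at most $p^{o(1)}$ predictors. This remains true if the rule is given $F$, $\B_0$ and the path $\gamma_t^0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\theta=0$ we recover the classical condition $\min_j\alpha_j>1$. At the other end, arbitrarily weak predictors can be selected when $\theta>\max_J|J|/\rho(J)$, and not when the inequality is reversed. Taking $d=1$ shows that the constant in \eqref{free} cannot be improved. If only a bound $\bar s\ge s$ is known, the union of $\widehat G(s',d')$ over $d'\le s'\le\bar s$ has at most $\bar s^3$ elements and achieves sure screening at the same threshold. Ignorance of the break dates does not move the threshold either.
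\end{remark}

\subsection{On Detecting Predictability}

Let $\mathcal P_0(\delta)$ be the class $\mathcal P(\delta)$ with $\gamma_t^0$ replaced by zero. The relation is still present but predicts nothing. The risk of a test of $\mathcal P_0(\delta)$ against $\mathcal P(\delta)$ is the sum of its two maximal error probabilities.

\begin{theorem}\label{t3}
Under Assumption 2 with $d=1$ and $\alpha([s])>0$, let
\[
\Theta'=\max\Big\{\theta+\alpha([s])-s,\ \max_j\alpha_j-1\Big\}.
\]
If $\Theta'>0$, then for small $\delta$ the smallest risk tends to zero. If $\Theta'<0$, then for every $\delta$ it tends to one.
\end{theorem}

\begin{remark}
The null model has no breaks. When $\Theta'<0$, the breaks in $\gamma_t$ are therefore undetectable too, even if a researcher who knew $G^0$ could detect them consistently.
\end{remark}

\subsection{On the Computing Time}

In the \emph{planted $s$-SUM problem} one receives $N$ residues modulo a given integer. They are independent and uniform, except that a random set of $s$ of them is conditioned to sum to zero. The task is to find $s$ residues with zero sum. We count arithmetic operations on real numbers and draws from explicit univariate laws at unit cost.

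\begin{theorem}\label{t4}
Let Assumption 2 hold.
\begin{enumerate}
\item[(1)] Suppose that $r/\log p\to\infty$ and $\B_0$ contains no coordinate vector. Then $\inf_{\mathcal P(\delta)}\PP(\widehat G_{\rm pair}=G^0)\to1$ for small $\delta$.
\item[(2)] Suppose that $r/\log p\to0$, $\sigma\le1$ and $s\ge2$. Let $\B_0$ be spanned by $1_s=(1,\dots,1)'$, let $Z=0$, and let $\iota$ be uniformly random. Let $\gamma_t^0=b1_s$ with $Tb^2=2\alpha\log p$ and $0\le\alpha<1$. Suppose that an algorithm with running time $t_*$ returns $p^{o(1)}$ predictors that include $G^0$ with probability at least $1/2$. Then planted $s$-SUM with $N=p^{1-\alpha+o(1)}$ and modulus $(pT^2)^r$ can be solved with probability $p^{-o(1)}$ in time $t_*+(pT)^{1+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Meet-in-the-middle search solves planted $s$-SUM in time $N^{\lceil s/2\rceil+o(1)}$; see \citet{ASSVV24} for the problem and its conjectured hardness. Consider the unproved hypothesis that, for these moduli, this exponent is optimal even for success probability $N^{-o(1)}$. For $T$ polynomial in $p$, part (2) then gives
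\[
t_*+pT\ge p^{(1-\alpha)\lceil s/2\rceil-o(1)},
\]
however large $\theta$ is. \citet[Remark 2.3]{QZZZ26} note that correlations of the response with small groups of predictors cannot reveal a longer relation. With few trends, part (2) extends this obstacle to all algorithms. With many trends, part (1) removes it.
\end{remark}

\section{EXAMPLES}

{\bf One relation with equal weights.} Let $\bar R^2=T^{-1}\sum_t\|\gamma_t\|^2$, which is asymptotically the average population $R^2$. Here $\Theta$ and $\Theta'$ have the same sign, so selection and detection share the first-order threshold
\[
T\bar R^2=2\{s\log p-(r-s+1)\log L\}_+ .
\]
Above it the active set is found exactly, and below it predictability cannot be detected at all. The threshold is unchanged if the coefficients switch sign at mid-sample, so that their average is zero. For $p=T^k$, $\sigma=1$ and fixed $r$, the response becomes unnecessary once $r>s(k+1)-1$.

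{\bf Moderate dimension.} Let $s$ and $c_\B$ be fixed, $\tau=T^{o(1)}$, $\sigma=p^{-1/2}$ and $r\le p\le T^{1/2}$. Then $L\ge T^{1/2}$, and \eqref{free} holds whenever $r\ge2s$. For relations of length four, as in the design of \citet{QZZZ26}, eight trends suffice asymptotically.

{\bf Spreads.} Suppose that all differences among $s$ yields are stationary. Then $d=s-1$ and $\rho(J)=\min\{|J|,s-1\}$. Arbitrarily weak signals are allowed once $\theta>s/(s-1)$, whereas a single relation among $s$ series needs $\theta>s$.

\section{CONCLUSION}

In a balanced predictive regression, the common trends and the response supply information about the active set, and the two amounts add. Selection is possible when their sum covers the cost of the search for every subset of active predictors. With enough trends no minimum signal is needed, and breaks can then be analysed as if the short relations were known.

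The exact constants are proved for Gaussian errors, fixed $s$ and no inactive short relations. We have not treated the boundary $\Theta=0$, a number of breaks of order $\log p$, or the constants under endogeneity. The results are first-order asymptotic statements, and we have not assessed their accuracy in finite samples.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of main results}

\subsection{The Proof of Theorem \ref{t1}}

We use twice that a ball of radius $x$ in $\R^k$ has volume at most $(2\pi ex^2/k)^{k/2}$.

\begin{lemma}\label{l1}
Under Assumption 1(1)--(2), $\kappa=T^2r^{-3}\tr\{(F'HF)^{-1}\}$ satisfies $\EE\kappa\le C$.
\end{lemma}

\begin{proof}
Let $D$ be the $(T-1)\times T$ differencing matrix. Since $D'D\phi_i=\omega_i^2\phi_i$, the vectors $\psi_i=D\phi_i/\omega_i$ are orthonormal, and
\begin{equation}\label{dct}
\omega_i\phi_i'F=\psi_i'DF .
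\end{equation}
Write $DF=V\Xi'$, where $V$ has rows $g_2',\dots,g_T'$. Let $\ell=2r+2$ and $U=(\psi_1,\dots,\psi_\ell)'V$. As $\omega_i\le\pi i/T$, we have $F'HF\succeq T^2(\pi^2\ell^3)^{-1}\Xi U'U\Xi'$. It suffices to show that $\EE\tr\{(U'U)^{-1}\}\le C$.

This trace equals $\sum_{i\le r}\Delta_i^{-2}$, where $\Delta_i$ is the distance from column $i$ of $U$ to the span of the other columns. Condition on those columns. Then $\Delta_i\ge\|O'V_i\|$ for a fixed matrix $O$ with $k=r+3$ orthonormal columns. The vector $O'V_i$ has covariance at least $cI$. After standardization it is a $k$-dimensional orthogonal projection of the innovations.

By \citet[Theorem 1.1]{RV15}, a $k$-dimensional orthogonal projection of a vector whose coordinates are independent with densities at most $K_0$ has density at most $(CK_0)^k$. Hence $\PP(\Delta_i<x)\le(Cx^2/k)^{k/2}$. For infinite moving averages, truncate and pass to the limit. Since $k\ge4$, integration gives $\EE\Delta_i^{-2}\le C/k$. Sum over $i$.
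\end{proof}

The next lemma bounds the chance that a set shows $\rho$ more relations than it has.

\begin{lemma}\label{l2}
Let Assumption 1(1)--(2) hold, and let $|A|=k$ with $1\le\rho\le d\le k\le s$. Suppose that $(I-\Pi_\B)_{AA}$ has at least $k-d+\rho$ eigenvalues of size $c_\B$ or more. Then, for every $h>0$,
\[
\PP\big(X_A'HX_A\text{ has at least $d$ eigenvalues}\le h\ \big|\ F,E\big)\le s^\rho\Big(\frac{es^3\kappa h}{c_\B L^2}\Big)^{\rho(r-k+d)/2}.
\]
\end{lemma}

\begin{proof}
Let $O$ consist of $k-d+\rho$ orthonormal eigenvectors for those eigenvalues, and put $W=H^{1/2}X_AO$. Given $(F,E)$, the columns of $W$ are independent. Each is a fixed vector plus $H^{1/2}F\lambda$, where $\lambda\sim N(0,c'\sigma^2I_r)$ for some $c'\ge c_\B$.

On the event in question, a dimension count gives a $\rho$-dimensional subspace on which $\|Wb\|^2\le h\|b\|^2$. Take a basis matrix of this subspace, and let $\mathcal I$ index the $\rho$ rows whose determinant is largest in absolute value. Change basis so that these rows form the identity. By Cramer's rule all entries then lie in $[-1,1]$. So each column of $W$ indexed by $\mathcal I$ is within $(sh)^{1/2}$ of the span of the $k-d$ columns outside $\mathcal I$.

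There are at most $s^\rho$ choices of $\mathcal I$. Fix one and condition on the columns outside it. The $\rho$ events are now independent. Let $\Pi$ project onto the span of the conditioned columns, and put $a=r-k+d$. By interlacing, the $a$ largest eigenvalues of $F'H^{1/2}(I-\Pi)H^{1/2}F$ dominate the $a$ smallest eigenvalues $\mu_1,\dots,\mu_a$ of $F'HF$. Project onto the corresponding left singular vectors of $(I-\Pi)H^{1/2}F$, and bound the Gaussian density by its maximum. Each event then has probability at most
\[
\Big(\frac{2\pi esh}{a}\Big)^{a/2}\prod_{i\le a}(2\pi c_\B\sigma^2\mu_i)^{-1/2}
\le\Big(\frac{esh\tr\{(F'HF)^{-1}\}}{c_\B\sigma^2a^2}\Big)^{a/2}
=\Big(\frac{es\kappa h}{c_\B L^2}\,\frac{r^2}{a^2}\Big)^{a/2},
\]
by the arithmetic--geometric mean inequality. Finally, $a\ge r-s+1\ge r/s$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
For $b\in\B$ we have $Xb=Eb$. So $\widehat d(A)\ge d(A)$ for all $|A|\le s$ on the event in Assumption 1(4).

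The matrix $(I-\Pi_\B)_{AA}$ has $|A|-d(A)$ nonzero eigenvalues. When $d(A)<|A|$, apply Lemma \ref{l2} with $d=d(A)+1$, $\rho=1$ and $h=\tau$. There are at most $p^s$ nonempty sets $A$. On the event $\{e\kappa\le\log L_*\}$, whose probability tends to one by Lemma \ref{l1}, the conditional probability that some $\widehat d(A)$ exceeds $d(A)$ is at most
\[
sp^s(\log L_*/L_*^2)^{(r-s+1)/2}\le sp^{-\varepsilon s/2}\to0 .
\]

When all ranks are correct, $\widehat G_{\rm bal}$ is the union of the minimal supports of size at most $s$ of nonzero vectors in $\B$. This union lies in $G_\B$. Conversely, let $j\in G_\B$, and take $b\in\B$ with $b_j\ne0$ and smallest support. Suppose that a nonzero $\tilde b\in\B$ has support strictly inside that of $b$. Then $\tilde b_j=0$, and subtracting a multiple of $\tilde b$ shortens $b$, a contradiction. Hence $j\in\widehat G_{\rm bal}$. The last claim follows from the definition of $G_\B$.
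\end{proof}

\subsection{The Proof of Theorem \ref{t2}}

All bounds below are uniform in $\iota$ and $Z$, and also hold when $\gamma_t^0=0$. Since $ns/p\to0$, we may condition on a set $\N$ disjoint from $G^0$. Because $y_{t+1}=\gamma_t'e_t+u_{t+1}$, the pair $(y,E_{G^0})$ is independent of $F$, $\Lambda$ and the other columns of $E$. The entries of $y$ are independent and centered, with variances $1+o(1)$. Put $\widetilde R_j=\|Y'(I-\Pi_\N)E_j\|^2$.

\begin{lemma}\label{l3}
Under Assumption 2 and \eqref{tune},
\[
\max_{j\notin\N}|R_j^{1/2}-\widetilde R_j^{1/2}|=o_p(\sqrt{\log p}),\qquad R_j=\sum_t\gamma_{t,j}^2+o_p(\log p)\quad\text{for }j\in G^0 .
\]
\end{lemma}

\begin{proof}
As $M^2=o(T)$, Chebyshev's inequality gives $\max_k\big|\|y^{(k)}\|^2/|I_k|-1\big|=o_p(1)$. From $(I-\Pi_\N)(F\Lambda_\N'+E_\N)=0$ we get
\[
(I-\Pi_\N)F=-(I-\Pi_\N)E_\N\Lambda_\N(\Lambda_\N'\Lambda_\N)^{-1}.
\]
The mean of an inverse Wishart matrix now gives $\sigma^2\EE\|(I-\Pi_\N)F\|_F^2\le Tr/(n-r-1)$. For any matrix $U$ independent of $y$,
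\begin{equation}\label{iso}
\EE\sum_k\|U'y^{(k)}\|^2\le2\,\EE\|U\|_F^2 .
\end{equation}
Thus $S=\sigma Y'(I-\Pi_\N)F$ has $\|S\|_F^2=O_p(Mr/n)=o_p(1)$. For $j\notin\N$, the vector $\Lambda_j'/\sigma$ is centered Gaussian with covariance at most $I$, and is independent of $S$. By Gaussian concentration, $\max_{j\notin\N}\|S\Lambda_j'/\sigma\|\le\|S\|_F(1+2\sqrt{\log p})$ with probability at least $1-1/p$. This proves the first claim.

Let $j\in G^0$. By \eqref{iso}, $\|\Pi_\N Y\|_F^2=O_p(nM/T)$. Also $\|\Pi_\N E_j\|^2=O_p(n)$. So $\|Y'\Pi_\N E_j\|^2=O_p(n^2M/T)=o_p(\log p)$.

Let $\bar\gamma_k$ be the average of $\gamma_{t,j}$ over $I_k$. The variable $|I_k|^{-1/2}E_j'y^{(k)}$ has mean $|I_k|^{1/2}\bar\gamma_k$ and bounded variance. Hence
\[
\|Y'E_j\|=\{1+o_p(1)\}\Big(\sum_k|I_k|\bar\gamma_k^2\Big)^{1/2}+O_p(\sqrt M).
\]
At most $m_0$ blocks contain a break, so $\sum_k|I_k|\bar\gamma_k^2=\sum_t\gamma_{t,j}^2+O(m_0\log p/M)$. The second claim follows from \eqref{tune}.
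\end{proof}

For the converse we bound the information that the data carry about the position of a set $J$.

\begin{lemma}\label{l4}
Let Assumption 2 hold with $\theta<\infty$. Fix a nonempty $J\subset[s]$ and $\varepsilon>0$. For all small $\delta$ there are a prior on $\{\|Z\|\le\delta\}$ and a law $\QQ$ of $(F,X,y)$ with the following properties. The law $\QQ$ depends on $\iota$ only through its restriction to $J^c$. The prior mixture $\bar\PP_\iota$ satisfies
\[
\bar\PP_\iota(\mathcal A)\le o(1)+p^{\theta\rho(J)+\alpha(J)+\varepsilon}\,\QQ(\mathcal A),
\]
uniformly over events $\mathcal A$. For $J=[s]$, $\QQ$ is the model with $\B=\{0\}$ and $\gamma_t=0$.
\end{lemma}

\begin{proof}
Relabel so that $\iota(j)=j$, and write $\rho=\rho(J)$. Since $\theta<\infty$ and $r\le s(r-s+d)$, we have $r\log L=O(\log p)$, and so $r=o(\log p)$.

\emph{The prior and the reference law.} Let $\B_2=\B_0\cap\R^{J^c}$, and let $\B_1$ be its orthogonal complement in $\B_0$. Then $\dim\B_1=\rho$. Draw $Z$ uniformly from the Frobenius ball of radius $\delta$ in the space of maps from $\B_1$ to $\B_0^\perp$, extended by zero on $\B_1^\perp$. This space has dimension $\rho(s-d)$. Each $\B_Z=(I+Z)\B_0$ contains $\B_2$.

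Under $\QQ$, generate $(F,X)$ with $\B=\B_2$. Then draw $y\sim N(\mu,I)$, where
\[
\mu_t=\sum_{j\in[s]\setminus J}\gamma^0_{t,j}\{(I-\Pi_F)X_j\}_t
\]
and $\Pi_F$ projects onto the columns of $F$.

\emph{The likelihood ratio of $X$.} Put $K=I+\sigma^2FF'$. Take an orthonormal basis adapted to $\B_2\subset\B_Z\subset\R^p$. Given $F$, the vectors $Xb$ for $b$ in this basis are independent under both $\PP_Z$ and $\QQ$. Exactly $\rho$ of them differ in law, being $N(0,I)$ under $\PP_Z$ and $N(0,K)$ under $\QQ$. As $K\succeq I$, the ratio is at most $(\det K)^{\rho/2}$.

Since $F$ has rank $r$ and $L\ge1$, we have $\det K\le L^{2r}\det(I+rT^{-2}FF')$. The $i$th largest eigenvalue of $\EE FF'=r(\min\{t,t'\})_{t,t'}$ is at most $CrT^2/i^2$. By Jensen's inequality,
\[
\EE\log\det(I+rT^{-2}FF')\le\sum_{i\ge1}\log(1+Cr^2/i^2)\le Cr .
\]
The log ratio for $X$ is therefore at most $\rho r\log L+o_p(\log p)$.

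\emph{The likelihood ratio of $y$.} Under $\PP_Z$, the conditional log ratio is $\sum_t(u_{t+1}\Delta_t+\Delta_t^2/2)$, where
\[
\Delta_t=\gamma_t'e_t-\mu_t=\sum_{j\in J}\gamma^0_{t,j}e_{t,j}+(Z\gamma_t^0)'e_{t,[s]}+\sum_{j\in[s]\setminus J}\gamma^0_{t,j}(\Pi_FE_j)_t .
\]
The three terms have sums of squares $\{2\alpha(J)+o_p(1)\}\log p$, at most $\{C\delta^2+o_p(1)\}\log p$, and $O_p(r\log p/T)$. Also $\sum_tu_{t+1}\Delta_t=O_p(\sqrt{\log p})$. Thus, with $\PP_Z$-probability tending to one,
\begin{equation}\label{lr}
d\PP_Z/d\QQ\le L^{\rho r}p^{\alpha(J)+C\delta}.
\end{equation}

\emph{Few values of $Z$ fit the data.} Suppose that $d<s$, since otherwise $Z=0$ and \eqref{lr} suffices. Fix a small $\eta>0$ and write $W=H^{1/2}X_{[s]}$. Let $\Omega$ be the event that $W'W$ has at most $d$ eigenvalues less than or equal to $L^{2-2\eta}$. Let $\Omega_Z$ be the event that $\|Wb\|\le\|b\|\log T$ for all $b\in\B_Z$. Lemma \ref{l2}, with $(d+1,1,1)$ in place of $(d,\rho,c_\B)$, gives $\PP_Z(\Omega)\to1$. Since $\tr H\le1+\log T$, Markov's inequality gives $\PP_Z(\Omega_Z)\to1$.

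Put $\zeta=L^{\eta-1}\log T$. On $\Omega\cap\Omega_Z$, the projection $\Pi_{\B_Z}$ is within $\zeta$ of the projection onto the $d$ lowest eigenvectors of $W'W$. Since $\B_Z$ is the graph of $Z$ over $\B_0$, any two such values of $Z$ differ by at most $C\zeta$. For data in $\Omega$, the set $\{Z:\Omega_Z\text{ holds}\}$ therefore has prior mass at most $(C\zeta/\delta)^{\rho(s-d)}$.

Restrict to $\Omega\cap\Omega_Z$ and \eqref{lr}, change measure, and integrate over $Z$ first. This gives
\[
\bar\PP_\iota(\mathcal A)\le o(1)+L^{\rho r}p^{\alpha(J)+C\delta}(C\zeta/\delta)^{\rho(s-d)}\,\QQ(\mathcal A).
\]
The factor in front of $\QQ(\mathcal A)$ is at most $p^{\theta\rho+\alpha(J)+C\delta+C\eta+o(1)}$. Take $\delta$ and $\eta$ small.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
(1) If $\theta=\infty$, read $\theta$ below as any constant larger than $s$. By Markov's inequality, $\widehat d(G^0)\ge d$ with probability tending to one.

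Consider another candidate $A$, and define $J$ by $\iota(J)=G^0\setminus A$. There are at most $p^{|J|}$ candidates for each $J$. The matrix $(I-\Pi_\B)_{AA}$ is block diagonal, with an identity block on $A\setminus G^0$. At $Z=0$ its null space has dimension $d-\rho(J)$. By continuity, for small $\delta$ it has $s-d+\rho(J)$ eigenvalues bounded away from zero.

Condition on $(F,E,u,\Lambda_\N)$. This fixes every $\widetilde R_j$ and leaves the law of $\Lambda_A$ unchanged. On $\{\kappa\le\log T\}$, Lemma \ref{l2} and $L\ge T^c$ bound the conditional probability of $\{\widehat d(A)\ge d\}$ by $p^{-\theta\rho(J)+o(1)}$. Next, $Y$ has orthonormal columns. So, given $(y,X_\N)$, the sum $\sum_{j\in A\setminus G^0}\widetilde R_j$ is stochastically dominated by $\chi^2_{M|J|}$. As $M=o(\log p)$, Chernoff's bound yields, for every fixed $x$,
\begin{equation}\label{joint}
\PP\Big(\kappa\le\log T,\ \widehat d(A)\ge d,\ \sum_{j\in A\setminus G^0}\widetilde R_j\ge2x\log p\Big)\le p^{-\theta\rho(J)-x+o(1)}.
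\end{equation}

By Lemma \ref{l3}, outside one event of vanishing probability, any $A$ that scores at least as high as $G^0$ satisfies the last inequality inside \eqref{joint} with $x=\alpha(J)-C\delta$. The error probability is thus at most $o(1)+2^sp^{-\Theta+C\delta+o(1)}$. This tends to zero for small $\delta$.

(2) Let $J$ attain the minimum, and apply Lemma \ref{l4} with $\varepsilon=|\Theta|/2$. It is enough to treat small $\delta$. Fix $\iota$ on $J^c$ and average over the placements of $J$, of which there are at least $(p-s)^{|J|}$. They all share the same $\QQ$, and at most $|\widetilde G|^{|J|}=p^{o(1)}$ of them lie inside $\widetilde G$. The average of $\bar\PP_\iota(G^0\subset\widetilde G)$ is therefore at most $o(1)+p^{\Theta/2+o(1)}\to0$.
\end{proof}

\subsection{The Proof of Theorem \ref{t3}}

\begin{proof}[\bf Proof of Theorem \ref{t3}]
\emph{Upper bound.} If $\max_j\alpha_j>1$, choose $x$ strictly between $1$ and $\max_j\alpha_j$, and reject when $\max_jR_j>2x\log p$. Lemma \ref{l3} and a union bound for $\chi^2_M$ show that both errors vanish.

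Otherwise choose $x$ with $(s-\theta)_+<x<\alpha([s])$, and reject when the scores in $\widehat G(s,1)$ sum to more than $2x\log p$. Under the alternative, $G^0$ is a candidate whose sum exceeds this level with probability tending to one. Under the null its sum is $o_p(\log p)$, and Lemma \ref{l3} and \eqref{joint} exclude the at most $p^s$ other candidates.

\emph{Lower bound.} We use a truncated second moment, as in \citet{ITV10}. Take the prior and the law $\QQ$ of Lemma \ref{l4} with $J=[s]$. Draw $\iota(1),\dots,\iota(s)$ independently and uniformly from $s$ disjoint groups of $\lfloor p/s\rfloor$ indices. We show that the resulting mixture is within $o(1)$ of $\QQ$ in total variation. The same argument applies when $\gamma_t^0=0$, and the claim then follows from the triangle inequality.

We first show that there is $\varepsilon>0$ such that, for every nonempty $A\subset[s]$ and all events $\mathcal A$ determined by $(F,y,X_{\iota(A)})$,
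\begin{equation}\label{marg}
\bar\PP_\iota(\mathcal A)\le o(1)+p^{|A|-2\varepsilon}\,\QQ(\mathcal A).
\end{equation}
For $A=[s]$ this is Lemma \ref{l4}. For a proper subset, relabel so that $\iota(j)=j$ and compare the laws of $(F,y,\Lambda_A,E_A)$. The eigenvalues of $(I-\Pi_\B)_{AA}$ lie in $[c,1]$, so the density ratio of $\Lambda_A$ is at most $C^r=p^{o(1)}$. Given $E_A$, the $y_{t+1}$ are independent normal with means $\gamma_{t,A}'e_{t,A}$ and variances $1+O(\log p/T)$. Setting these variances to one changes the law by $o(1)$, because $\log^2p=o(T)$. As in Lemma \ref{l4}, the log ratio for $y$ is then at most $\{\alpha(A)+C\delta\}\log p$ with probability tending to one. Since $\alpha(A)<|A|$, \eqref{marg} follows for small $\delta$.

Let $\ell_{\iota,A}$ be the likelihood ratio of $(F,y,X_{\iota(A)})$ under $\bar\PP_\iota$ relative to $\QQ$. Let $\mathcal T_\iota$ be the event that $\ell_{\iota,A}\le p^{|A|-\varepsilon}$ for all nonempty $A$. Markov's inequality under $\QQ$ and \eqref{marg} give $\bar\PP_\iota(\mathcal T_\iota)\to1$. So the average $\tilde\ell$ over $\iota$ of $\ell_{\iota,[s]}1_{\mathcal T_\iota}$ has $\QQ$-mean $1-o(1)$.

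Under $\QQ$ the columns of $X$ are independent given $(F,y)$. Suppose that two placements agree exactly on $A\ne\emptyset$, which has probability at most $Cp^{-|A|}$. Integrating out the unshared columns bounds the $\QQ$-mean of the product of their terms by
\[
\EE_\QQ\big[\ell_{\iota,A}^2\,1\{\ell_{\iota,A}\le p^{|A|-\varepsilon}\}\big]\le p^{|A|-\varepsilon}.
\]
For disjoint placements, Jensen's inequality gives the bound
\[
\EE_\QQ\ell_{\iota,\emptyset}^2\le\sup_Z\prod_t(1-\|\gamma_t\|^4)^{-1/2}=1+o(1).
\]
Hence $\EE_\QQ\tilde\ell^2\le1+o(1)$, and $\tilde\ell\to1$ in $L^1(\QQ)$. The untruncated ratio is at least $\tilde\ell$ and has mean one, so it too converges to one in $L^1(\QQ)$.
\end{proof}

\subsection{The Proof of Theorem \ref{t4}}

\begin{proof}[\bf Proof of Theorem \ref{t4}(1)]
By \eqref{dct}, given $\Lambda$ the vectors $\omega_iX'\phi_i$, $i\le r$, are independent $N(0,\Lambda\Lambda'+\omega_i^2I)$. Moreover $\omega_i^2/(\sigma^2r)\le\pi^2/L^2$. Apply Bernstein's inequality to the entries of $\Lambda\Lambda'$, and then conditionally on $\Lambda$. Uniformly in $j$ and $k$,
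\[
\frac{w_j'w_k}{\sigma^2r^2}=(I-\Pi_\B)_{jk}+O_p\big(\sqrt{\log p/r}\big)+O(L^{-2})1\{j=k\}.
\]
The diagonal entries of $\Pi_{\B_0}$ lie strictly between zero and one. As $\Pi_{\B_0}^2=\Pi_{\B_0}$, each row has a nonzero off-diagonal entry. Both properties hold with uniform bounds for small $\delta$. So each $j\in G^0$ has a partner whose normalized inner product with it is bounded away from zero. For $j\notin G^0$, all such products are uniformly $O_p(\sqrt{\log p/r})$. The threshold separates the two cases.
\end{proof}

The reduction in part (2) uses rejection sampling, as in \citet{BBH18}, and lifts residues to Gaussian vectors, as in \citet{GVV22}.

\begin{proof}[\bf Proof of Theorem \ref{t4}(2)]
Let $f_k$ be the standard normal density on $\R^k$.

\emph{Step 1: another description of the regression.} Put $\mu=b\sqrt T$ and $c_p=(\log p)^{1/4}$. Let $\nu$ be the $N(\mu,1)$ density conditioned on $(-\infty,\mu+c_p]$. Set
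\[
\vartheta=\exp(-\mu^2/2-\mu c_p)/\log p=p^{-\alpha-o(1)}.
\]
Then $\vartheta\nu\le f_1$, so $\nu_0=(f_1-\vartheta\nu)/(1-\vartheta)$ is a density.

Draw $F$ and $\Lambda$ as in the model, and write $g_j=\Lambda_j'/\sigma$. Independently draw $y\sim N(0,I)$ and put $\bar y=y/\|y\|$. Mark every active column, and mark each inactive column independently with probability $\vartheta$. Set
\begin{equation}\label{col}
X_j=\sigma Fg_j+z_j\bar y+(I-\bar y\bar y')\epsilon_j,\qquad\epsilon_j\sim N(0,I),
\end{equation}
with independent $z_j\sim\nu$ for marked columns and $z_j\sim\nu_0$ for the others.

This law is within $o(1)$ of the regression model in total variation. Indeed, the inactive columns have exactly the right conditional law. For the active ones, replace $y_{t+1}=b1_s'e_{t,G^0}+u_{t+1}$ by $y_{t+1}\sim N(0,1)$ and $e_{t,G^0}\mid y\sim N(by_{t+1}1_s,I)$. The covariance matrices differ by $O(b^2)$, so the total Kullback--Leibler divergence is $O(Tb^4)=o(1)$. Now $\bar y'E_j\sim N(b\|y\|,1)$ given $y$. This is within $o_p(1)$ of $\nu$, since $b\|y\|-\mu=O_p(b)$ and $c_p\to\infty$.

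\emph{Step 2: the reduction.} Let $q=pT^2$, $\varpi=2^{-r}/\log p$ and $N=\lceil\vartheta p/\varpi\rceil=p^{1-\alpha+o(1)}$. Given residues $a_1,\dots,a_N$ modulo $q^r$, draw $\xi_j$ uniformly on $[0,1/q)^r$ and put
\[
U_j=(a_j/q,\ a_j/q^2,\ \dots,\ a_j/q^r)+\xi_j\pmod 1 .
\]
Revealing the base-$q$ digits of a uniform $a_j$ one at a time shows that $U_j$ is uniform on the torus.

For each $g\in U_j+\mathbb Z^r$, accept item $j$ with value $g_j=g$ with probability $\varpi f_r(g)$. Reject the item with the remaining probability. This is possible because $\sum_{k\in\mathbb Z}f_1(x+k)<2$ for all $x$, and it can be done coordinate by coordinate. A uniform item is accepted with probability $\varpi$, and then $g_j\sim N(0,I_r)$.

Use the accepted items as the marked columns in \eqref{col}, stopping if there are more than $p$. Complete the panel with unmarked columns that have fresh $g_j\sim N(0,I_r)$. Permute the columns at random and run the algorithm. Then search the accepted items in its list exhaustively for $s$ residues with zero sum. The total time is $t_*+(pT)^{1+o(1)}$.

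\emph{Step 3: removing the rounding error.} Label the planted items $1,\dots,s$. Then $U_1,\dots,U_{s-1}$ are independent and uniform, and
\[
U_s=-\sum_{j<s}U_j+\eta\pmod1,\qquad\eta=\sum_{j\le s}\xi_j,\qquad\|\eta\|_1\le rs/q .
\]
Call the experiment \emph{ideal} if $\eta$ is replaced by zero. For every $x\in\R^r$,
\[
\varpi\sum_{k\in\mathbb Z^r}|f_r(x+\eta+k)-f_r(x+k)|\le C\|\eta\|_1 .
\]
So, except with probability $Crs/q$, the two experiments can be coupled to make the same acceptance decision for item $s$, with values of $g_s$ that differ by $\eta$. This shifts one column by $\sigma F\eta$, and $\EE\|\sigma F\eta\|\le Trs/q$. Since $\nu$ is bounded and unimodal, a shift changes the law of the noise in \eqref{col} by at most $C$ times its norm. The two experiments therefore differ by $O(1/p)$ in total variation.

\emph{Step 4: the success probability.} In the ideal experiment, let $\mathcal S$ be the event that all planted items are accepted and $\sum_{j\le s}g_j=0$. On $\mathcal S$, the vector $(g_1,\dots,g_{s-1})$ has sub-probability density
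\[
\varpi^sf_r\Big(\sum_{j<s}g_j\Big)\prod_{j<s}f_r(g_j).
\]
Its mass is $\varpi^s(2\pi s)^{-r/2}=p^{-o(1)}$, because $r=o(\log p)$. Given $\mathcal S$, the planted $g_j$ are standard normal vectors conditioned to sum to zero. This is the law that \eqref{load} prescribes for the active rows of $\Lambda/\sigma$.

The only remaining difference from Step 1 is the number of marked inactive columns, which is ${\rm Bin}(N-s,\varpi)$ instead of ${\rm Bin}(p-s,\vartheta)$. In total variation, a binomial law is within its success probability of the Poisson law with the same mean \citep{BH84}. Here $\varpi,\vartheta\to0$ and the two means differ by $o(1)$, so the two laws differ by $o(1)$.

Given $\mathcal S$, the list thus contains all planted items with probability at least $1/2-o(1)$. The reduction succeeds with probability at least $p^{-o(1)}-O(1/p)=p^{-o(1)}$.
\end{proof}

\end{document}
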